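# A Continuum of Rates and No Combinatorial Dimension for Differentially Private Sharing with Personalization

Claude

*Autonomous unpublished manuscript*

## Abstract

In private federated multi-task learning, a server publishes a differentially private shared model and each client adapts it using its own $n$ examples. We ask how much this can improve on local training, and which property of the model class decides the answer. We study distribution-free binary classification with a common input distribution, as the number of clients grows.

For every class of finite VC dimension, the minimax excess risk is either zero or between $n^{-3/4}$ and $n^{-1/2}$, up to constants. Every exponent in this interval occurs, up to a logarithmic factor, for an explicit class of VC dimension at most four. For any prescribed $s$, these classes can be chosen to have the same restrictions to $s$ points. Consequently no combinatorial dimension, meaning a parameter whose bounds can be checked on boundedly many points, characterizes when private sharing improves on the local rate. The construction also shows that no such dimension characterizes ordinary private learnability of partial concept classes, or of multiclass classes with infinitely many labels.

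## 1 Introduction

Clients with little data can learn more accurately by collaborating, but whatever they share may expose that data. Wu, Chen and Wang [1] address this by training shared layers with privacy noise and keeping a noise-free head on each client. In their experiments the method beats local training at moderate noise. It stays close to local training at noise levels that ruin a single global model.

This raises a question that does not depend on the optimizer. *If the shared part and the personal part are designed optimally, how much does private sharing gain over local training, and for which model classes?*

Two neighboring questions have the same answer. Without personalization, a binary class is privately learnable exactly when its Littlestone dimension is finite [6, 7]. If the private algorithm may also read $n$ public examples, the best excess risk of a VC class is zero or $\widetilde\Theta(1/n)$, and the same dimension decides which [7, 8]. One might therefore expect a short list of rates and a dimension that selects among them. We show that neither exists. The contributions are as follows.

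- **All exponents.** Let $\mathcal E_{\mathcal C}(n)$ be the minimax excess risk with unboundedly many clients that share an input distribution. For VC classes it is zero or lies between $n^{-3/4}$ and $n^{-1/2}$ (Theorem 5.1). Every rate in this range that satisfies two monotonicity conditions is attained in VC dimension at most four, up to a factor $(\ln n)^{3/4}$ (Theorem 5.2).
- **No dimension.** No dimension in the sense of Definition 3.2 is finite exactly when $\mathcal E_{\mathcal C}(n)=o(n^{-1/2})$ (Corollary 5.1). Without label noise, two classes with the same $s$-point restrictions can need $O(1)$ and $\Omega(d)$ examples per client, for any $s$ and $d$ (Theorem 5.3).
- **Private learning without personalization.** No such dimension characterizes private learnability of partial classes, or of multiclass classes with infinitely many labels (Theorem 5.4).

The proofs rest on one effect: privacy can force a learner to respect a symmetry that the data would otherwise let it break.

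The results are information-theoretic. The classes are built for the purpose, and the lower bounds use extremely large finite parts of the domain. The algorithm uses a trusted server and is not computationally efficient.

## 2 Background and Related Work

**Private Personalization.** Publishing one private object for local use is the billboard model [5]. Jain et al. [2] and Snedeker, Zhou and Bassily [3] learn shared embeddings in this model under distributional, Lipschitz or margin assumptions. Aliakbarpour et al. [4] separate it from joint differential privacy, on problems whose errors vanish as the number of clients grows. We study the error that remains in that limit.

**Dimensions for Private Learning.** Dharangutte and Sanyal [10] show that the VC and Littlestone dimensions together do not determine private sample complexity. The work closest to Theorem 5.4 is [9], which separates online from private learnability. In particular, it gives a partial class [18] of Littlestone dimension one that is not privately learnable. These results exclude particular dimensions, whereas Theorem 5.4 excludes all of them. Our definition of a dimension follows the finite-character requirement of Ben-David et al. [11].

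**Proof Techniques.** The use of Ramsey's theorem against private learners is due to Alon et al. [6]. Hilbert's inequality plays the role it has in margin bounds for thresholds [13]. Removing one client from the server's input follows [4]. Twisting a structure without changing its small pieces is the idea behind the Cai–Fürer–Immerman graphs [12]. Selecting a shared object by the exponential mechanism [14] appears in [2].

## 3 Federated Learning with a Private Shared Model

This section fixes the model, describes the algorithm and constructs the classes. Domains are countable, and $c_0,C>0$ denote absolute constants that may change from line to line.

### 3.1 Setup and Privacy

Client $i\in[M]$ holds an independent sample $S_i\sim D_i^n$ from $\mathcal X\times\{0,1\}$. Unless stated otherwise, the $D_i$ have a common unknown input marginal $P$ and arbitrary label distributions. Write $L_i(h)=D_i(h(x)\ne y)$.

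The server publishes $\omega=\mathcal M(S_1,\dots,S_M)$. It is $(\epsilon,\delta)$-DP if replacing one client's entire sample changes the law of $\omega$ from $Q$ to a law $Q'$ with $Q(E)\le e^\epsilon Q'(E)+\delta$ for all events $E$. Client $i$ then computes any classifier $h_i$ from $\omega$, $S_i$ and fresh randomness.

The message may be an entire training transcript. The model thus covers private shared layers with heads fitted from the transcript and local data, as well as arbitrary fine-tuning.

**Definition 3.1 (Risk floor).** For a class $\mathcal C\subseteq\{0,1\}^{\mathcal X}$,
$$
\mathcal E_{\mathcal C}(n)=\limsup_{M\to\infty}\ \inf_{(1,M^{-2})\text{-DP}}\ \sup_{D_1,\dots,D_M}\Big[\mathbb E\frac1M\sum_iL_i(h_i)-\inf_{c\in\mathcal C}\frac1M\sum_iL_i(c)\Big].
$$

Without privacy this quantity is zero for every VC class. All our lower bounds use identically distributed clients.

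### 3.2 Combinatorial Dimensions

**Definition 3.2 (Dimension).** The *$s$-profile* of $\mathcal C$ is the collection of all sets $\{(c(x_1),\dots,c(x_s)):c\in\mathcal C\}$ with $x_1,\dots,x_s\in\mathcal X$. A *dimension* is a map $\mathsf D$ from classes to $\mathbb N\cup\{\infty\}$ with the following property: for every $k$ there is an $s$ such that the $s$-profile determines whether $\mathsf D(\mathcal C)\le k$.

For partial classes the values lie in $\{0,1,*\}$. For multiclass classes, each set in the profile is taken up to renaming labels. The VC, Littlestone, threshold, Natarajan, graph and DS dimensions all qualify.

### 3.3 Differentially Private Selection of the Shared Model

Let $m=\lfloor n/2\rfloor$. Each client uses $m$ examples for training and $m$ others for validation.

> **Algorithm 1.** *Input:* a finite set $\Omega$ of messages, and a rule that assigns a subclass $V_i(\omega)\subseteq\mathcal C$ to each message and training sample.
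> 1. For each $\omega$, client $i$ chooses $h_{i,\omega}\in V_i(\omega)$ with least training error. If $V_i(\omega)$ is empty, it uses a default classifier.
> 2. The server averages the clients' validation errors to obtain $\widehat L(\omega)$.
> 3. The server publishes $\omega$ with probability proportional to $\exp(-\epsilon M\widehat L(\omega)/2)$.
> 4. Client $i$ outputs $h_i=h_{i,\omega}$.

Hard parameter sharing is the case in which $\omega$ is an encoder and $V_i(\omega)$ is the family of models obtained by varying the head.

### 3.4 Flat and Twisted Classes

A *block* has parameters $A\subseteq\mathbb Z$, a modulus $\ell\ge2$ and a depth $g\ge1$. It is either *flat* or *twisted*. Its inputs are triples
$$(t,a,w)\in[g]\times\mathbb Z_\ell^g\times\mathbb Z .$$
We call $(t,a)$ a vertex at level $t$, and identify $\mathbb Z_\ell$ with $\{0,\dots,\ell-1\}$.

A *route* is a pair $\pi=(p,q)$ of strings in $\mathbb Z_\ell^g$ with $q-p\in\{0,1\}^g$ modulo $\ell$. It rewrites $p$ into $q$ one digit at a time, visiting the vertices
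$$v_\pi(t)=\big(t,(q_1,\dots,q_t,p_{t+1},\dots,p_g)\big).$$
In a twisted block, the route counts the digits that wrap around:
$$\kappa_\pi(t)=\#\{j\le t:(p_j,q_j)=(\ell-1,0)\}.$$
In a flat block, $\kappa_\pi=0$. For a parameter $\xi=(\pi,b)$ with $b\in\mathbb Z$, define
$$X_\xi(t,z)=\big(v_\pi(t),\ z+b+\kappa_\pi(t)\big),\qquad c_\xi=X_\xi([g]\times A).$$
Concepts are identified with their positive sets. The *tube* of $\xi$ is $X_\xi([g]\times\mathbb Z)$, and $z$ is the *coordinate* of a point in it. Our classes are countable unions of blocks on disjoint domains, and each concept is zero outside its own block.

**Lemma 3.1 (Overlaps).** *Two routes in a block share their vertices on an interval of levels, possibly empty. On the intersection of two tubes, the two coordinates differ by a constant.*

*Proof.* For $t\le t'$, the vertex at level $t$ determines $p_j$ for $j>t$, and the vertex at level $t'$ determines $q_j$ for $j\le t'$. Together they determine all intermediate vertices and all increments of $\kappa_\pi$ between them. ∎

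**Lemma 3.2 (Twisting is locally invisible).** *Twisting any collection of flat blocks with $\ell>s$ preserves the $s$-profile.*

*Proof.* Take at most $s$ points in one such block. For each position $j$, choose a digit $r_j$ that none of their strings has at that position. Put $\Gamma(a)=\#\{j:a_j<r_j\}$. If $p_j,q_j\ne r_j$ and $q_j-p_j\in\{0,1\}$ modulo $\ell$, then
$$\mathbf 1\{q_j<r_j\}-\mathbf 1\{p_j<r_j\}=\mathbf 1\{(p_j,q_j)=(\ell-1,0)\}.$$

Suppose a route visits two chosen vertices $(t,a)$ and $(t',a')$ with $t\le t'$. Then $(a_j,a'_j)=(p_j,q_j)$ for $t<j\le t'$, and $a_j=a'_j$ elsewhere. Hence, in the twisted block,
$$\kappa_\pi(t')-\kappa_\pi(t)=\Gamma(a')-\Gamma(a).$$
So $\kappa_\pi(t)-\Gamma(a)$ equals a constant $k_\pi$ on the chosen vertices of $\pi$. Set $k_\pi=0$ if there are none.

Move each chosen point $(t,a,w)$ to $(t,a,w-\Gamma(a))$. This preserves membership in every tube. It turns the twisted coordinate for $(\pi,b)$ into the flat coordinate for $(\pi,b+k_\pi)$. The change of parameters is a bijection, so the two tuples have the same set of labelings. The inverse move gives the other direction. Points in different blocks are treated block by block. ∎

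## 4 Privacy Analysis

We first record the guarantee of Algorithm 1. We then show what privacy forces on every algorithm.

**Lemma 4.1 (Selection).** *Algorithm 1 is $(\epsilon,0)$-DP. For arbitrary $D_1,\dots,D_M$ and every fixed $\omega^*\in\Omega$,*
$$\mathbb E\frac1M\sum_iL_i(h_i)\le\mathbb E\frac1M\sum_iL_i(h_{i,\omega^*})+\frac{2\ln|\Omega|}{\epsilon M}+\sqrt{\frac{\ln|\Omega|}{2Mm}}.$$

*Proof.* One client changes $\widehat L$ by at most $1/M$. The exponential mechanism is therefore private, and its expected score exceeds the minimum by at most $2\ln|\Omega|/(\epsilon M)$. Given the training samples, each $\widehat L(\omega)$ is an unbiased average of $Mm$ independent bits. Hoeffding's maximal inequality gives the last term. ∎

### 4.1 Interleaving

The *order type* of a tuple of distinct integers is the permutation that sorts it. Write $Q[\phi]=\int\phi\,dQ$.

**Lemma 4.2 (Interleaving).** *Fix positive integers $T,k,W,L$, a finite $\epsilon'$, and $\zeta>0$. For large enough $N$ the following holds. Consider $W$ pairs, each consisting of*

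- *laws $(Q_{\mathbf r})_{\mathbf r\in[N]^T}$ that are $(\epsilon',\delta)$-DP under changes of one coordinate, and*
- *tests $(\phi_{\mathbf t})_{\mathbf t\in[N]^k}$ with values in $[0,1]$.*

*There is $H\subseteq[N]$ of size $L$ such that, for every pair,*
$$|Q_{\mathbf r}[\phi_{\mathbf t}]-Q_{\mathbf r'}[\phi_{\mathbf t'}]|\le2T\delta+\zeta .$$
*This holds whenever $(\mathbf r,\mathbf t)$ and $(\mathbf r',\mathbf t')$ each consist of distinct elements of $H$, the tuples $\mathbf r,\mathbf r'$ have the same order type, and so do $\mathbf t,\mathbf t'$.*

*Proof.* Let $\bar Q^j_{\mathbf r}$ be the law obtained by replacing $r_j$ with $1$, and put $Q^j_{\mathbf r}=\min(Q_{\mathbf r},e^{\epsilon'}\bar Q^j_{\mathbf r})$. Privacy gives
$$0\le Q_{\mathbf r}[\phi_{\mathbf t}]-Q^j_{\mathbf r}[\phi_{\mathbf t}]\le\delta.\tag{1}$$
Fix $\tau>0$ and an integer $B\ge3$ with $4e^{\epsilon'/2}/(\ln B-1)\le\tau$. We may assume $L\ge T+k+B$.

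Color each $(T+k)$-subset of $[N]$ by the values $Q_{\mathbf r}[\phi_{\mathbf t}]$ and $Q^j_{\mathbf r}[\phi_{\mathbf t}]$, rounded down to multiples of $\tau$. The color lists these values for every pair, every $j$, and every arrangement of the subset as $(\mathbf r,\mathbf t)$. Ramsey's theorem gives a set $H$ on which the rounded values depend only on the joint order type.

Suppose two joint types differ by exchanging $r_j$ with an adjacent entry of $\mathbf t$. Let $\Delta$ be the difference between their rounded $Q^j$-values. Place all other entries in $H$ so that $B$ consecutive elements remain free for these two.

Let $f_a$ be the density of $Q^j_{\mathbf r}$ with respect to $\bar Q^j_{\mathbf r}$ when $r_j$ is the $a$-th free element. The reference law does not depend on $a$. Let $\phi_b$ be the test when the other entry is the $b$-th free element. In $L^2(\bar Q^j_{\mathbf r})$ we have $\|f_a\|^2\le e^{\epsilon'}$ and $\|\phi_b\|\le1$.

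By Hilbert's inequality, the matrix with off-diagonal entries $1/(b-a)$ and zero diagonal has operator norm below $4$. Therefore
$$\Big|\sum_{a<b}\frac{\langle f_a,\phi_b\rangle-\langle f_b,\phi_a\rangle}{b-a}\Big|\le4Be^{\epsilon'/2}.$$
Every numerator is within $\tau$ of $\Delta$, and $\sum_{a<b}1/(b-a)\ge B(\ln B-1)$. Hence $|\Delta|\le2\tau$.

Now move the entries of $\mathbf r$ to the left of all entries of $\mathbf t$, smallest first. Moving $r_j$ takes at most $k$ exchanges. By (1), it changes the rounded $Q$-value by at most $\delta+(2k+2)\tau$. Both joint types in the statement reach the same final type. Taking $\tau$ small completes the proof. ∎

### 4.2 Forced Symmetry

An *embedding* draws a seed once. It then converts integers into inputs by a seed-dependent rule, with fresh randomness for each conversion. It *realizes* $A$ if, for every seed, some concept takes the value $\mathbf 1_A(z)$ on all images of each $z$.

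Fix a law $\Pi$ on $\mathbb Z\times\{0,1\}$. A mechanism receives $T$ embedded independent examples from $\Pi$. A local rule receives its output together with an embedded *query*
$$u=\big((z_1,y_1),\dots,(z_n,y_n),z_0\big),\qquad n\ge0.$$
Let $f(u)$ be the overall probability that the rule predicts $1$ at the image of $z_0$. Let $u+j$ be the query with $j$ added to each of $z_0,\dots,z_n$.

**Lemma 4.3 (Forced symmetry).** *Fix finitely many mechanism–rule pairs, each mechanism being $(\epsilon',\delta)$-DP under changes of one example. Fix a finite set $\mathcal U$ of queries and $\zeta>0$.*

*(a) If $\mathcal C$ has infinite Littlestone dimension, some embedding realizing $\{z\le0\}$ satisfies*
$$|f(u)-f(u+1)|\le2T\delta+\zeta.$$

*(b) If $\mathcal C$ contains twisted blocks with parameters $A,\ell$ of every depth, some embedding realizing $A$ satisfies*
$$|f(u)-f(u+1)|\le16\ell T\delta+\zeta.$$
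*Its images lie in the tube of the realizing concept.*

*The bounds hold for all the pairs and all $u\in\mathcal U$.*

*Proof.* (a) For every $N$, the class realizes all thresholds $\mathbf 1\{t\le j\}$ on some points $x_1,\dots,x_N$. This is the Shelah–Hodges theorem; see [6]. Apply Lemma 4.2 to the indices of these points, with one pair for each mechanism, rule and assignment of labels.

Choose $B\ge1$ so that all integers in $\mathcal U$ and $\mathcal U+1$ lie in $[-B,B]$. Split $H$ into equal consecutive groups $H_{-B},\dots,H_B$. Embed $z$ by clipping it to $[-B,B]$ and choosing a uniform index in its group.

Couple $u$ and $u+1$ by using the same positions within groups. Their indices then have the same order type. Collisions have arbitrarily small probability when $L$ is large, so Lemma 4.2 gives the claim.

(b) Use depth $g=N$. The seed is $\xi=(\pi,b)$, with a uniform route and an independent uniform $b\in\{0,\dots,B-1\}$. For a position $t$, encode $(p_t,q_t,b)$ bijectively by the integer
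$$E_t=2\ell b+2p_t+\mathbf 1\{q_t\ne p_t\}.$$
Define three maps on parameters, all of which leave the other digits fixed.

- $F_t$ exchanges $E_t=2j$ with $2j+1$. It changes only $q_t$, so it preserves $X_\xi$ at levels below $t$.
- $G_t$ exchanges $E_t=2j-1$ with $2j$. It preserves $q_t$ and $b+\mathbf 1\{(p_t,q_t)=(\ell-1,0)\}$, so it preserves $X_\xi$ at levels $t$ and above.
- $\Theta_t$ adds one to $E_t$. Thus $\Theta_t^{2\ell}(\pi,b)=(\pi,b+1)$.

The map $F_t$ preserves the law of the seed. The map $G_t$ changes it by at most $1/B$ in total variation.

Let $Q_{\mathbf r}$ be the law of $(\xi,\omega)$ when the mechanism receives $(X_\xi(r_j,Z_j),Y_j)_{j\le T}$ with $(Z_j,Y_j)\sim\Pi$. This family is $(\epsilon',\delta)$-DP in $\mathbf r$. Let the three maps act on $(\xi,\omega)$ through $\xi$. For every $[0,1]$-valued test $\chi$,
$$
Q_{\mathbf r}[\chi\circ F_t]=Q_{\mathbf r}[\chi]\ \text{ if }\max\mathbf r<t,\qquad
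|Q_{\mathbf r}[\chi\circ G_t]-Q_{\mathbf r}[\chi]|\le\tfrac1B\ \text{ if }\min\mathbf r>t.\tag{2}
$$

For $\mathbf t=(t,t_0,\dots,t_n)$, let $\psi_j(\xi,\omega)$ be the probability of predicting $1$ when $u$ is embedded by $X_{\Theta_t^j\xi}$ at levels $t_0,\dots,t_n$. Split it as $\psi_j=\psi_j^{\rm odd}+\psi_j^{\rm even}$ according to the parity of $E_t$. The map $\Theta_t$ equals $F_t$ on even values and $G_t$ on odd values, so
$$\psi_{j+1}=\psi_j^{\rm odd}\circ F_t+\psi_j^{\rm even}\circ G_t.\tag{3}$$

Apply Lemma 4.2, with error $\zeta'$, to the four test families
$$\psi_j^{\rm odd},\qquad \psi_j^{\rm odd}\circ F_t,\qquad \psi_j^{\rm even},\qquad \psi_j^{\rm even}\circ G_t$$
for all $0\le j<2\ell$, all $u\in\mathcal U$ and all mechanism–rule pairs. The number of families does not depend on $N$.

Take any $(\mathbf r,\mathbf t)$ with distinct entries in $H$. For the first two families, compare it with a configuration in which all of $\mathbf r$ precedes all of $\mathbf t$. For the last two, compare it with one in which all of $\mathbf r$ comes last. Equations (2) and (3) give
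$$|Q_{\mathbf r}[\psi_{j+1}]-Q_{\mathbf r}[\psi_j]|\le4(2T\delta+\zeta')+1/B.$$
Sum over $0\le j<2\ell$. The test $\psi_{2\ell}$ for $u$ equals the test $\psi_0$ for $u+1$.

Finally, embed $z$ as $X_\xi(t',z)$ with a fresh uniform $t'\in H$, and average the inequality over independent uniform entries of $(\mathbf r,\mathbf t)$. Small $\zeta'$ and large $B$ and $L$ make all remaining errors, including collisions, at most $\zeta$. ∎

The lower bounds need only the following weak form of privacy.

**Assumption 4.1.** There are $M\ge2$ clients. The server is $(\epsilon,1/10)$-DP, and is also $(\epsilon',\delta)$-DP for some finite $\epsilon'$.

We will require $M\delta$ to be small. This covers $(1,M^{-2})$-DP for large $M$. For every $M\ge2$ it also covers pure DP and the Gaussian DP [15] used in [1], since these permit arbitrarily small $\delta$.

## 5 Risk Analysis

Throughout this section,
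$$A_{K,J}=\{0,K,\dots,(J-1)K\}.$$
We first bound the cost of the forced symmetry from below. We then show that a suitable message removes all other ambiguity.

### 5.1 The Cost of Symmetry

**Lemma 5.1.** *Let $K\ge2$, $J\ge1$ and $JK\le2\sqrt n$. Suppose one of the following holds.*

- *$\mathcal C$ contains twisted blocks with parameters $A_{K,J},\ell$ of every depth.*
- *$J=1$ and $\mathcal C$ has infinite Littlestone dimension. In this case put $\ell=1$.*

*Under Assumption 4.1 with $\delta\le1/(400\ell Mn)$, some distribution common to all clients gives excess risk at least $c_0e^{-\epsilon}\sqrt J\,n^{-3/4}$.*

*Proof.* Write $A=A_{K,J}$. Let $Z$ have law $\mu(z)=\mu(0)e^{-|z|/(2\sqrt n)}$, where
$$\frac1{5\sqrt n}\le\mu(0)=\tanh\frac1{4\sqrt n}\le\frac1{4\sqrt n}.$$
Define $\Pi$ by $\Pr(Y=1\mid Z=z)=(1+\eta(z))/2$, with
$$\eta=\gamma(\mathbf 1_A-\mathbf 1_{A+1}),\qquad\gamma^2=\frac1{9J\sqrt n}.$$

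Let $S\sim\Pi^n$, and obtain $S-1$ by subtracting one from its integers. The KL divergence between labels with biases $\eta,\eta'\in[-\frac12,\frac12]$ is at most $\frac43(\eta-\eta')^2$. Hence
$$\mathrm{KL}(S\,\|\,S-1)\le n\Big(\frac{\mu(0)}{2\sqrt n}+\frac43\mu(0)\cdot8J\gamma^2\Big)\le\frac18+\frac8{27}<\frac12.$$
By Pinsker's inequality, the total variation distance is at most $1/2$.

For each $i$, replace client $i$'s input to the server by a fixed dummy sample. This defines a mechanism on $T=(M-1)n$ examples. Pair it with client $i$'s local rule, and let $f_i$ be the resulting prediction probability.

Choose a finite $\mathcal U$ that contains $(S-1,z)$ for all $z\in A$ with probability at least $19/20$. Lemma 4.3 gives an embedding with symmetry error at most $1/20$ for every client. For $z\in A$,
$$\mathbb Ef_i(S,z+1)\ge\mathbb Ef_i(S-1,z)-0.1\ge\mathbb Ef_i(S,z)-0.6.$$
So the probabilities of predicting $0$ at $z$ and of predicting $1$ at $z+1$ sum to at least $0.4$. After client $i$'s true input is restored, $(\epsilon,1/10)$-DP leaves a sum of at least $0.2e^{-\epsilon}$.

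The realizing concept is Bayes optimal, and each such mistake costs $\gamma$ in conditional excess risk. Also, $\mu\ge\mu(0)/e$ on $A\cup(A+1)$. Averaged over the seed, each client's excess risk is therefore at least
$$0.2e^{-\epsilon}\gamma J\mu(0)/e\ge c_0e^{-\epsilon}\sqrt J\,n^{-3/4}.$$
Some fixed seed attains this bound for the average over clients. ∎

### 5.2 Identifying a Concept from a Finite Message

Consider an enumerated union of blocks with sets $A_{K,J}$, where each $K$ is prime. Let $m\ge2$. A *probe* assigns a subset of the domain to each parameter $\xi=((p,q),b)$. We use the following $O(m^2)$ probes, with $K$ and $J$ taken from the block of $\xi$.

1. **Route probes.** The first consists of all earlier blocks, together with the points $(t,a,w)$ of this block for which $a_{\le t}\le q_{\le t}$ lexicographically. The second consists of all later blocks, together with the points for which $a_{\le t}\ge q_{\le t}$. Two more compare $a_{>t}$ with $p_{>t}$ in the same way, reading from right to left.
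2. **Coordinate probes.** These are the sets $X_\xi([g]\times Z)$ for the following sets $Z$, where $\Lambda=\min(K,m)$:
   - $A_{K,J}$;
   - $\{z<jK\}$, for $0\le j\le m$ and for $j=J$;
   - $\{z:(\lambda z/K\bmod1)<j/\Lambda\}$, for $\lambda,j\in[m]$.
3. **Residue probe.** This is the set of points of the block with $(w\bmod K)<(b\bmod K)$.

Each route probe ranges over a nested family of sets, and the four route probes intersect in the tube.

Every probe ranges over a family of VC dimension at most $C$. This is clear for the first and third kinds. For the second, fix $k$ points. By Lemma 3.1, the lowest and highest of them in the tube determine which others lie in it. They also determine the coordinates of those points up to a common shift. The shifts of $Z$ select $O(k^2)$ subsets, so there are $O(k^4)$ traces in total.

**Lemma 5.2 (Separation).** *Let $\sigma\ge1/m$. Suppose the $P$-masses of every probe at $\xi$ and at $\xi'$ differ by at most $\sigma$. Then*
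$$P(c_\xi\triangle c_{\xi'})\le21\sigma+10\min(1/K,J\sigma).$$
*If the block of $\xi$ is flat, the second term can be omitted.*

*Proof.* Since the route probes are nested, the two tubes differ on mass at most $4\sigma$. If they are disjoint, we are done.

Otherwise they lie in one block, and on their intersection the coordinates satisfy $z'=z-u$ for a constant integer $u$. Let $\nu$ be the image under $z$ of $P$ restricted to this intersection. For every coordinate probe,
$$|\nu(Z)-\nu(Z+u)|\le5\sigma.\tag{4}$$
Write $A=A_{K,J}$. It remains to bound $\nu(A\triangle(A+u))$, which is zero if $u=0$. Exchanging $\xi$ and $\xi'$ changes the sign of $u$.

*Case $K\mid u$.* Take $u>0$. The symmetric difference lies in $[0,u)\cup[JK,JK+u)$. By (4), this set has mass at most $10\sigma$.

*Case $K\nmid u$.* Put $\nu_*=\min(\nu(A),\nu(A+u))$, which is unaffected by the exchange. By (4), the symmetric difference has mass at most $2\nu_*+5\sigma$. We bound $\nu_*$ in three ways.

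First take $u>0$. If $J\le m$, then (4) gives $\nu(\{jK\})\le\nu([jK,jK+u))\le5\sigma$ for $0\le j<J$. Thus
$$\nu_*\le5J\sigma.$$
If $J>m$, this inequality is trivial.

Second, Dirichlet's approximation theorem gives $1\le\lambda<\Lambda$ with $\lambda u/K$ within $1/\Lambda$ of an integer. This number is not itself an integer, because $K$ is prime. After an exchange if necessary, $\theta=(\lambda u/K\bmod1)$ lies in $(0,1/\Lambda]$.

Let $\bar\nu$ be the image of $\nu$ under $z\mapsto\lambda z/K\bmod1$. By (4),
$$\bar\nu\big([j/\Lambda,\ j/\Lambda+\theta)\big)\ge\bar\nu([0,\theta))-5\sigma\ge\nu(A)-5\sigma\qquad(0\le j<\Lambda).$$
These $\Lambda$ arcs are disjoint, so
$$\nu_*\le5\sigma+1/\Lambda\le6\sigma+1/K.$$

Third, suppose the block is flat. Then $u=b'-b$, and we may assume $(b\bmod K)<(b'\bmod K)$. The difference of the two residue probes contains $c_\xi$, so $\nu_*\le\sigma$.

Adding the mass $4\sigma$ outside the intersection proves both statements. ∎

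### 5.3 Risk Results

#### 5.3.1 Risk for General Classes

**Theorem 5.1 (Range of rates).** *Let $\mathcal C$ have VC dimension $V<\infty$. If its Littlestone dimension is finite, then $\mathcal E_{\mathcal C}(n)=0$ for all $n\ge1$. Otherwise*
$$c_0n^{-3/4}\le\mathcal E_{\mathcal C}(n)\le C\sqrt{V/n}.$$

*Proof.* A class of finite Littlestone dimension has a private agnostic learner whose sample size, at fixed accuracy, confidence and $\epsilon$, is $O(\ln(1/\delta))$ [7]. Run it on one example from each of $\lfloor M^{1/3}\rfloor$ distinct random clients. This sample is within $o(1)$ in total variation of an independent sample from $\frac1M\sum_iD_i$. The floor is therefore zero.

In the other case, the lower bound is Lemma 5.1 with $J=1$ and $K=2$. Local empirical risk minimization gives the upper bound. ∎

#### 5.3.2 Risk for Prescribed Rates

Call a function $R$ on the positive integers *admissible* if $R(1)=1$, the sequence $n^{1/2}R(n)$ is nonincreasing, and the sequence $n^{3/4}R(n)$ is nondecreasing. Every $n^{-\beta}$ with $1/2\le\beta\le3/4$ is admissible.

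Let $\mathcal C_0$ be the union of the flat blocks with sets $A_{K,J}$, over all primes $K$, all $J,g\ge1$ and all $\ell\ge2$.

**Theorem 5.2 (Every admissible rate occurs).** *For every admissible $R$ and every $s\ge1$, there is a class $\mathcal C_{R,s}$ of VC dimension at most four, with the same $s$-profile as $\mathcal C_0$, such that*
$$c_0R(n)\le\mathcal E_{\mathcal C_{R,s}}(n)\le CR(n)(\ln n)^{3/4}\qquad(n\ge4).$$
*The class $\mathcal C_0$ also has VC dimension at most four, and it satisfies these bounds with $R(n)=n^{-3/4}$. For $0<\epsilon\le1$, the upper bounds are attained with pure $\epsilon$-DP whenever $M\ge n^3/\epsilon$.*

*Proof.* Put $\rho(n)=nR(n)^2$. Then $\rho$ is nonincreasing, $\sqrt n\,\rho(n)$ is nondecreasing, and $n^{-1/2}\le\rho(n)\le1$. Obtain $\mathcal C_{R,s}$ from $\mathcal C_0$ by twisting exactly the blocks with $\ell=s+1$ and
$$\min(1/K,\ J/\sqrt k)\le\rho(k)\quad\text{for all }k\ge1.\tag{5}$$
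Lemma 3.2 gives the claim about profiles.

*VC dimension.* A nonempty shattered set lies inside some $c_\xi$, which we identify with the grid $[g]\times A_{K,J}$. By Lemma 3.1, every concept meets this grid in a product of two intervals, possibly empty. Rectangles shatter at most four points.

*Lower bound.* Given $n$, use Bertrand's postulate to choose a prime $K\in[1/\rho(n),2/\rho(n)]$. Put $J=\lfloor\sqrt n\,\rho(n)\rfloor\ge1$.

For $k\le n$ we have $1/K\le\rho(k)$, and for $k\ge n$ we have $J/\sqrt k\le\rho(k)$. So (5) holds. Also $JK\le2\sqrt n$. Lemma 5.1 applies for all large $M$, and $\sqrt J\,n^{-3/4}\ge R(n)/\sqrt2$.

The class $\mathcal C_0$ contains arbitrarily long thresholds, since one route can leave another after any level. Its lower bound follows from Theorem 5.1.

*Upper bound.* Let $\sigma=C\sqrt{\ln m/m}$ with $C$ large. A message assigns a value in $\{0,1/m,\dots,1\}$ to each probe, so $\ln|\Omega|=O(n^2\ln n)$. Let $V_i(\omega)$ consist of the concepts $c_\xi$ whose probe masses on client $i$'s training inputs are all within $\sigma/2$ of these values.

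Fix any comparator $c^*=c_{\xi^*}$, and let $\omega^*$ round the true masses of its probes. By VC uniform convergence and a union bound over probes, with probability at least $1-1/m$, all of client $i$'s empirical probe masses are accurate to $\sigma/4$.

On this event $c^*\in V_i(\omega^*)$. Moreover, every member of $V_i(\omega^*)$ has true probe masses within $\sigma$ of those of $\xi^*$. By Lemma 5.2 and (5), every member $c$ satisfies
$$P(c\triangle c^*)\le r:=C\rho(n)\sqrt{\ln n}.$$

We use a standard consequence of the relative VC inequalities [16, Theorem 5.1]. For a family of events of bounded VC dimension, each of probability at most $r$, the expected maximal empirical deviation on $m$ examples is at most
$$C\big(\sqrt{r\ln m/m}+\ln m/m\big).$$
Apply it to the events "$c$ is wrong and $c^*$ is right" and to their reverses, over all $c$ with $P(c\triangle c^*)\le r$. On the event above, $h_{i,\omega^*}$ has training error at most that of $c^*$. Hence
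$$\mathbb EL_i(h_{i,\omega^*})-L_i(c^*)\le C\Big(\sqrt{\frac{r\ln n}n}+\frac{\ln n}n\Big)\le CR(n)(\ln n)^{3/4}.$$
For $M\ge n^3/\epsilon$, Lemma 4.1 adds only $O(\ln n/n)$. The same argument applies to $\mathcal C_0$ with $\rho(n)=n^{-1/2}$. ∎

Theorems 5.1 and 5.2 show that the polynomial exponents of nonzero risk floors of VC classes form exactly the interval $[1/2,3/4]$.

**Corollary 5.1 (No dimension).** *Even among classes of VC dimension at most four, no dimension is finite exactly when $\mathcal E_{\mathcal C}(n)=o(n^{-1/2})$. The same holds for the property $\mathcal E_{\mathcal C}(n)=O(n^{-\beta})$, for each $\beta\in(1/2,3/4)$.*

*Proof.* The class $\mathcal C_0$ has these properties, so such a dimension would satisfy $\mathsf D(\mathcal C_0)\le k$ for some $k$. Take the corresponding $s$ and $R(n)=n^{-1/2}$. Then $\mathsf D(\mathcal C_{R,s})\le k$, but $\mathcal C_{R,s}$ has none of the properties. ∎

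#### 5.3.3 Risk for the Noise-Free Case

**Theorem 5.3 (Unbounded gap without label noise).** *For all $d\ge3$ and $s\ge1$, there are classes $\mathcal P_d$ and $\mathcal P_{d,s}$ of VC dimension $O(d)$ with the same $s$-profile. Suppose all clients share a distribution labeled by a concept in the class.*

*(a) For $\mathcal P_d$, with $n\ge4$ and $0<\epsilon\le1$, hard parameter sharing with $d$ shared bits is pure $\epsilon$-DP and has expected average error at most $C(\ln n/n+d/(\epsilon M))$.*

*(b) For $\mathcal P_{d,s}$, with $1\le n\le d-2$, every algorithm satisfying Assumption 4.1 with $\delta\le2^{-d}/(2000(s+1)Mn)$ has worst-case expected average error at least $e^{-\epsilon}/8$.*

*Proof.* Let $\alpha$ generate $\mathbb F_{2^d}^\times$, and let $A=\{z:\operatorname{Tr}(\alpha^z)=1\}$. This set has period $Q=2^d-1$. Let $\mathcal P_d$ consist of all flat blocks with this set, and obtain $\mathcal P_{d,s}$ by twisting those with $\ell=s+1$. The profiles agree by Lemma 3.2. By Lemma 3.1, both classes have at most $(k^2+1)Q$ traces on $k$ points, so their VC dimension is $O(d)$.

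(a) Use $\Omega=\mathbb Z_Q$, and let $V_i(\omega)$ consist of the concepts with $b\equiv\omega$. The head chooses the block and the route. Two concepts in this subclass intersect in all positive points of an interval of levels, so the subclass has VC dimension at most two. For the correct $\omega$, a consistent learner therefore has expected error $O(\ln n/n)$. Lemma 4.1 gives the claim.

(b) Let $Z$ be uniform on $\{0,\dots,100(n+1)Q-1\}$, and let $Y=\mathbf 1_A(Z)$. Use dummy inputs as in Lemma 5.1. Apply Lemma 4.3 to all possible queries and their shifts by at most $Q$. Shifting a query by any $0\le j<Q$ then changes the prediction probability by at most $1/100$.

The shifted query, together with its test label, is within $1/100$ in total variation of an unshifted query labeled by
$$\mathbf 1_A(z-j)=\operatorname{Tr}(\alpha^{-j}\alpha^z).$$
For uniform $j$, this is a uniform nonzero linear functional of $\alpha^z$.

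The test vector lies in the span of the training vectors with probability at most $2^{n-d}$. Outside the span, its value under a uniform linear functional is independent of the training labels. Excluding the zero functional changes probabilities by at most $2^{-d}$. Every prediction rule therefore errs with probability at least
$$\tfrac12(1-2^{n-d})-2^{-d}\ge\tfrac14.$$
After restoring the client's input, the error is at least $e^{-\epsilon}(\frac14-\frac1{50}-\frac1{10})\ge e^{-\epsilon}/8$. ∎

For error $1/25$ under $(1,M^{-2})$-DP with $M\to\infty$, the first class needs $O(1)$ examples per client. The second needs $\Theta(d)$, which is also the order needed without collaboration. A dimension that is bounded on all $\mathcal P_d$ is bounded on all $\mathcal P_{d,s}$ for some $s$. Hence no dimension is bounded on exactly those families of classes on which this local sample size is bounded.

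#### 5.3.4 Risk without Personalization

Call a class *privately learnable* if $(1,M^{-2})$-DP learners on $M$ examples have expected error tending to zero, uniformly over realizable distributions. For a partial concept, a realizable distribution is supported where the concept is defined.

**Theorem 5.4 (Partial and multiclass learning).** *No dimension is finite on exactly the privately learnable partial binary classes. The same holds for total multiclass classes with a countably infinite label set.*

*Proof.* Take all flat blocks with $A=2\mathbb Z$, and leave each concept undefined outside its tube. Each concept agrees, where defined, with one of the two rules "$w$ is even" and "$w$ is odd". The exponential mechanism learns this class.

Now twist the blocks with $\ell=s+1$. The proof of Lemma 3.2 preserves tube membership, so the $s$-profile is unchanged. Apply Lemma 4.3(b) with $T=M$ and $n=0$, with $Z$ uniform on $\{0,1\}$ and $Y=\mathbf 1_A(Z)$. Averaged over the seed, the error of any learner is at least
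$$\tfrac12\big(1-f(0)+f(1)\big)\ge\tfrac12-8\ell/M-\zeta/2.$$
The twisted class is thus not privately learnable. Since $s$ is arbitrary, the argument of Corollary 5.1 applies.

For the multiclass statement, give $c_\xi$ the label $\xi$ outside its tube, a standard device used for example in [19]. The parameter bijection in Lemma 3.2 renames these labels, so the profiles still agree. The lower bound is unchanged, because its distributions are supported on tubes.

It remains to learn the flat multiclass class. Split the sample in two. On one half, run a stability-based private histogram [17]. It reports only labels that occur, and with probability $1-o(1)$ it reports a label that occurs at least $C\ln M$ times. If it reports a label $\xi$, output $c_\xi$, which is the target. Otherwise, use the other half to select one of the two parity rules privately. A label $\xi$ of mass at least $M^{-1/2}$ is found with probability $1-o(1)$. If its mass is smaller, one parity rule has error below $M^{-1/2}$. In both cases the error tends to zero uniformly. ∎

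## 6 Conclusion

For VC classes and clients with a common input distribution, the polynomial exponents of the nonzero risk floors of private sharing fill the interval $[1/2,3/4]$. Whether sharing improves on the local rate cannot be characterized by a combinatorial dimension. A twist that is invisible on any prescribed number of points prevents a private server from telling its clients where a counter starts, and the clients must recover that information from their own data. The same obstruction rules out a dimension for private learning of partial classes and of multiclass classes with infinitely many labels.
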